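# Optimal Outlier Tolerance in Memoryless Bearing-Only Visual Homing with a Compass and Generic Landmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bearing-only visual homing in $\mathbb R^d$ when, at every instant, up to $k$ of the $N$ measured bearings are arbitrary. Tron and Daniilidis proved that a holonomic robot with a compass can be driven home from anywhere, without ranges, if all the bearings are correct. For the same robot, we give a memoryless law that reaches home in finite time despite the outliers. If no two landmarks are collinear with home, the law needs $N\ge 2k+2$ for $d\ge3$, and $N\ge\max\{3k+1,2\}$ for $d=2$. With fewer landmarks, no memoryless range-free law makes home globally asymptotically stable (for Krasovskii solutions) for all values of the ranges. For $d\ge3$ we find the exact threshold for every configuration. We extend the law to a unicycle, using a decaying gain, and bound the effect of small noise. Finally, we remove the compass when every open half-space whose boundary passes through home contains more than $(d+1)k$ landmarks.

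## I. INTRODUCTION

Consider a robot that stores a picture taken at a home location and is later released somewhere else. By matching features between the stored and the current picture, it obtains two directions for each landmark, but no distances. Visual homing is the task of getting back with these directions alone. In a real scene some of them will be wrong, because features are confused with each other and objects are moved. We ask how many such *outliers* a homing law can withstand while still converging from every initial position.

***Previous work.*** Tron and Daniilidis [1] proved global convergence for a family of gradient laws that includes the Average Landmark Vector (ALV) method [2]. Their main theorem assumes a compass, correct bearings, and two landmarks not collinear with home. They also gave a unicycle controller, whose guarantee covers the trajectories that keep a prescribed distance from the landmarks. They listed outliers and the removal of the compass as future work. Later papers handle field-of-view constraints [3] and, for formations, a larger class of costs [4]. The outlier problem is not solved by a choice of cost: as we recall in §II, one wrong bearing prevents convergence for every continuously differentiable reshaping function allowed in [1].

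A related group of papers steers a robot to the Fermat–Weber point of a set of beacons by following a weighted sum of bearings. This needs no compass [5], and it has been extended to finite-time convergence, double integrators and bounded errors [6], and to unicycles [7].

The closest work on outliers in homing is by Lim and Barnes [8]. They let groups of landmarks vote for the direction of motion, prove convergence for two of their algorithms, and demonstrate homing with wrong or missing landmarks. We borrow the idea of voting, which is also that of consensus methods in vision [9]. To our knowledge, the number of outliers compatible with global convergence has not been determined.

More is known for estimation. Locations can be recovered exactly from partly corrupted directions [10], and indistinguishability arguments rule out corrupting half of the measurements [11], [12]. Our Proposition IV.1 is an argument of this type. Intersections of convex hulls, which we use in §VI, come from Byzantine vector consensus [13], [14].

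***Paper contributions.*** Let $m$ be the largest number of landmarks on one line through home. In §III, for a holonomic robot with a compass, we give a memoryless law that tolerates $k$ outliers if $N\ge2k+m+1$ and, in the plane, also $N\ge3k+1$. For $k=0$ this is exactly the hypothesis of [1]. Convergence takes finite time, with a bound that does not depend on the ranges of the landmarks.

In §IV we show that these conditions are necessary for memoryless laws if $d\ge3$, or if $d=2$ and $m=1$. For generic landmarks, the tolerable fraction of outliers therefore tends to one half in space, but only to one third in the plane. The planar limit comes from a topological obstruction.

In §V we obtain global convergence with outliers for a unicycle, using bounded inputs and a decaying gain. In §VI we remove the compass when home is well surrounded by landmarks. Finally, §VII bounds the effect of small noise on the law of §III.

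## II. NOTATION AND DEFINITIONS

Let $d\ge2$ and $0\le k<N$. The home location is $x_g\in\mathbb R^d$, and the landmarks are $x_i=x_g+r_ig_i$, $i=1,\dots,N$. The unit vectors $g_i$ are the *home bearings*, and they are known. A *scene* is a choice of $x_g$ and of the ranges $r_i>0$, which are unknown. We write $r_{\max}=\max_i r_i$ and $P_i=I-g_ig_i^\top$. The number $m$ defined above depends only on the home bearings.

For a robot at $x$, let $e=x_g-x$ and, if $e\neq0$, let $h=e/\|e\|$. The current range $d_i=\|x_i-x\|$ and the current unit bearing $\beta_i$ satisfy
$$d_i\beta_i=r_ig_i+e. \tag{1}$$
At $x=x_i$ any unit vector satisfies (1), and we accept any of them as $\beta_i$. Thus we need not assume that trajectories avoid the landmarks.

A *measurement* is an $N$-tuple $y=(y_1,\dots,y_N)$ of unit vectors. We denote by $Y(x)$ the set of measurements with $y_i=\beta_i$ for at least $N-k$ indices, called *inliers*. Except in §VI, a compass is available, so all vectors are expressed in one frame.

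A *law* is a bounded map $U$ from measurements to $\mathbb R^d$. It may depend on $\{g_i\}$ and $k$, but not on the scene. Since $U$ may be discontinuous, we interpret $\dot x=U(y)$ in the sense of Krasovskii:
$$\dot x\in F(x)=\operatorname{conv}\bigcup_{y\in Y(x)}K(y),\qquad K(y)=\bigcap_{\delta>0}\overline{\operatorname{conv}}\,\{U(y'):\|y'-y\|<\delta\}. \tag{2}$$
If $U$ is continuous, then $K(y)=\{U(y)\}$. The maps $K$ and $F$ are bounded and upper semicontinuous, with non-empty compact convex values. Hence solutions exist from every point and for all $t\ge0$ [15]. The model allows both the identity and the values of the outliers to change arbitrarily fast.

**Problem II.1.** Given $\{g_i\}$ and $k$, find a law such that, in every scene, $x_g$ is Lyapunov stable and attracts every solution of (2). We say that such a law *tolerates $k$ outliers*.

For comparison, the laws of [1] are
$$U(y)=\sum_i\bigl(f(c_i)y_i+f'(c_i)(I-y_iy_i^\top)g_i\bigr),\qquad c_i=g_i^\top y_i,$$
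where $f(1)=0<f(0)$. Let $f$ be continuously differentiable, and freeze $y_1$ at a vector orthogonal to $g_1$. The closed-loop field is then continuous near $x_g$, where it equals $f(0)y_1+f'(0)g_1\ne0$. So no trajectory converges to $x_g$.

## III. CONTROL OF A HOLONOMIC ROBOT

In this section we solve Problem II.1 under the following condition.

**Assumption III.1.** We have $N\ge2k+m+1$. If $d=2$, we also have $N\ge3k+1$.

By (1), $P_ie=d_iP_i\beta_i$, so each inlier confines $e$ to a half-plane. Given $y$, let $s_i=P_iy_i/\|P_iy_i\|$. If $P_iy_i=0$, let $s_i$ be a fixed unit vector orthogonal to $g_i$. The tuple $s=s(y)$ lies in the compact set $\mathcal S$ of tuples of unit vectors with $s_i\perp g_i$. For $s\in\mathcal S$ and a tolerance $\eta\ge0$, define
$$H_i=\{\lambda g_i+\mu s_i:\lambda\in\mathbb R,\ \mu\ge0\},$$
$$E_\eta(s)=\{v:\|v\|=1,\ \operatorname{dist}(v,H_i)\le\eta\text{ for at least }N-k\text{ indices}\}.$$
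The elements of the compact set $E_\eta(s)$ are the *candidates*, that is, the directions with at least $N-k$ votes. We first check that the inliers vote for the true direction.

**Lemma III.2.** If $x\ne x_g$ and $\|y_i-\beta_i\|\le\varepsilon$, then $\operatorname{dist}(h,H_i)\le\varepsilon(1+r_{\max}/\|e\|)$.

*Proof.* The convex cone $H_i$ contains $y_i$ and $-g_i$, and hence $d_iy_i-r_ig_i$. By (1), this vector is within $\varepsilon d_i\le\varepsilon(r_{\max}+\|e\|)$ of $e$. Divide by $\|e\|$. ∎

The robot may be unable to tell which candidate is the true one, so we look for a motion that makes progress for all of them. This requires some information on the shape of the candidate set. A *bearing plane* is the span of two non-parallel home bearings. Let $\mathcal D$ be the finite set of unit vectors that lie in two distinct bearing planes.

**Lemma III.3.** Let $N\ge2k+m+1$, $s\in\mathcal S$ and $E=E_0(s)$.

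1. Any two distinct elements of $E$ are linearly independent and span a bearing plane.
2. If $0\in\operatorname{conv}E$, then $N\le3k$ and $E$ lies in a bearing plane.
3. If $E$ has at least two elements and does not lie in a bearing plane, then $E\subseteq\mathcal D$.

The proof is a count of votes, given in Appendix A.

In the plane, part 2 keeps the origin out of $\operatorname{conv}E$. In higher dimension the origin can belong to $\operatorname{conv}E$, but only when this set is flat, and a small shift then removes it. The next result makes both observations uniform in $s$. For $d=2$, let $\alpha$ be the smallest aperture of a closed sector which, together with its opposite, contains at least $N-2k$ home bearings. Assumption III.1 implies $\alpha>0$.

**Proposition III.4.** Under Assumption III.1, there are a vector $w$ with $\|w\|\le\frac12$ and numbers $\eta,\sigma>0$, depending only on $\{g_i\}$ and $k$, such that
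$$\|w+z\|\ge\sigma\qquad\text{for all }s\in\mathcal S\text{ and }z\in\operatorname{conv}E_\eta(s).$$
For $d=2$, one can take $w=0$ and any $\sigma\in(0,\sin(\alpha/2))$.

See Appendix B for the proof. From now on we fix such $w,\eta,\sigma$, with the stated choice when $d=2$. Let $z^*(y)$ be the point of smallest norm in $w+\operatorname{conv}E_\eta(s(y))$. Our law is
$$U(y)=\frac{z^*(y)}{\|z^*(y)\|}, \tag{3}$$
with $U(y)=0$ if there are no candidates. We analyze it with the function
$$V(x)=\|e\|+w^\top e,\qquad \tfrac12\|e\|\le V(x)\le\tfrac32\|e\|. \tag{4}$$
This leads to the main theorem.

**Theorem III.5.** Under Assumption III.1, the law (3) tolerates $k$ outliers. In every scene, every solution of (2) satisfies $x(t)=x_g$ for all $t\ge V(x(0))/\sigma$, and its path has length at most $V(x(0))/\sigma$.

*Proof.* Let $x\ne x_g$ and $y\in Y(x)$. By Lemma III.2, $h\in E_\eta(s(y'))$ for all $y'$ close enough to $y$. The point $z^*$ of smallest norm in a convex set satisfies $z^{*\top}z\ge\|z^*\|^2$ for all $z$ in that set. Hence $U(y')^\top(h+w)\ge\|z^*(y')\|\ge\sigma$. This inequality is preserved by limits and convex combinations, so
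$$u^\top(h+w)\ge\sigma\qquad\text{for all }u\in F(x). \tag{5}$$
The gradient of $V$ at $x$ is $-(h+w)$. Along a solution, $V$ is absolutely continuous, and (5) gives $\dot V\le-\sigma$ at almost every time at which $V>0$. Therefore
$$V(x(t))\le\max\{V(x(0))-\sigma t,\,0\}.$$
With (4), this gives stability and the time bound. The length bound follows because the speed is at most one. ∎

For $k=0$, Assumption III.1 only says that the landmarks are not all on one line through home, as in [1]. In the plane, (3) uses one bit per landmark, namely whether it appears to the left or to the right of its home bearing. The paths can nevertheless be short. If $N=3k+1\ge4$ and the lines $\mathbb Rg_i$ are equally spaced, then $\alpha=k\pi/N\ge\pi/4$. We can then take $\sigma=1/2.7$, and the path is at most $2.7$ times as long as the straight one.

In an implementation, the candidates can be restricted to a finite grid that has a point within $\min\{\eta,\sigma\}/2$ of every unit vector. In the proof above, the grid direction nearest to $h$ is then a candidate, and (5) holds with $\sigma/2$. Evaluating the law amounts to counting votes and solving one quadratic program.

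## IV. LIMITS ON THE NUMBER OF OUTLIERS

We now turn to necessary conditions. The first holds in every dimension.

**Proposition IV.1.** If $N\le2k+m$, no law tolerates $k$ outliers.

*Proof.* Choose a unit vector $v$ and a set $L$ of $m$ indices with $g_i=\pm v$. Split the other indices into sets $O_1,O_2$ of size at most $k$. Let $x_g'=x_g+v$. Place points at $x_g+2g_i$ for $i\in L\cup O_1$, and at $x_g'+2g_i$ for $i\in O_2$.

The points in $L\cup O_1$ have bearings $g_i$ from $x_g$, and those in $L\cup O_2$ have bearings $g_i$ from $x_g'$. A trajectory driven by the bearings of these $N$ points therefore solves (2) in two scenes: one with home $x_g$ and outliers $O_2$, and one with home $x_g'$ and outliers $O_1$. It cannot converge to both homes. ∎

The second condition is specific to the plane. As in the classical obstructions to stabilization [16], [17], a stabilizing command must turn once as the robot goes around home. We show that, with enough outliers, the corresponding loop of measurements can be contracted through measurements that all occur away from home. The command must then vanish at one of them.

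Let $n_i$ be $g_i$ rotated by $\pi/2$. For $\xi\in\mathbb R^N$, define the measurement $y(\xi)$ by
$$y_i(\xi)=\frac{g_i+\xi_in_i}{\sqrt{1+\xi_i^2}}.$$
Let $\mathcal R$ be the set of all $\xi$ for which there are a unit vector $e$ and numbers $\lambda_i\in(0,1)$ such that
$$\xi_i=\lambda_i\,n_i^\top e\quad\text{for at least }N-k\text{ indices}. \tag{6}$$
For these indices, the range $r_i=1/\lambda_i-g_i^\top e$ is positive and gives $r_ig_i+e=(g_i+\xi_in_i)/\lambda_i$. Hence, for each $\xi\in\mathcal R$, there are a scene and a point $x\ne x_g$ with $y(\xi)\in Y(x)$.

In the scene where all $r_i=3$, the correct measurements on the circle $\|e\|=1$ are $y(\gamma_0(e))$, where
$$\gamma_0(e)_i=\frac{n_i^\top e}{3+g_i^\top e}.$$
This defines a loop in $\mathcal R$.

**Lemma IV.2.** If $d=2$ and $N\le3k+2-2m$, the loop $\gamma_0$ is contractible in $\mathcal R$.

The contraction is constructed in Appendix C. We also need two published facts.

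- Let $F$ be upper semicontinuous with non-empty compact convex values. Suppose that $x_g$ is stable and attracts every solution of $\dot x\in F(x)$. Then there is a smooth, radially unbounded function $W$, positive definite about $x_g$, with $\nabla W(x)^\top u<0$ for all $x\ne x_g$ and $u\in F(x)$ [18].
- If the only zero of a smooth planar vector field is asymptotically stable, the field has winding number one on every circle centered at that zero [16].

**Proposition IV.3.** Let $d=2$ and $N\le3k+2-2m$. Suppose that a law makes $x_g$ globally asymptotically stable, without outliers, in the scene where all $r_i=3$. Then there are a scene, a point $x\ne x_g$ and a measurement $y\in Y(x)$ with $0\in K(y)$. In particular, no law tolerates $k$ outliers.

*Proof.* Suppose, to the contrary, that $0\notin K(y(\xi))$ for all $\xi\in\mathcal R$. For each $\xi$, some vector has positive inner product with every element of the compact convex set $K(y(\xi))$. By upper semicontinuity, the same vector works in a neighborhood of $\xi$. A partition of unity then gives a continuous map $p:\mathcal R\to\mathbb R^2\setminus\{0\}$ with
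$$p(\xi)^\top u>0\qquad\text{for all }u\in K(y(\xi)).$$
By Lemma IV.2, the loop $p\circ\gamma_0$ has winding number zero.

Let $W$ be given by the first fact, applied to the outlier-free system with all $r_i=3$. By the second fact, the loop $e\mapsto-\nabla W(x_g-e)$ has winding number one. For each unit $e$, both $p(\gamma_0(e))$ and $-\nabla W(x_g-e)$ have positive inner product with $U(y(\gamma_0(e)))$. The segment between them thus avoids the origin, so the two winding numbers are equal. This is a contradiction.

Finally, if $0\in K(y)$ for some $y\in Y(x)$, then (2) has a constant solution at $x$. ∎

Neither proposition needs outliers that change identity. In Proposition IV.3 the wrong bearings are needed at a single point, so it is enough to displace $k$ landmarks after the home picture is taken.

Combining the two propositions with Theorem III.5 gives our second main result.

**Theorem IV.4.** Fix the home bearings and $k$.

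1. For $d\ge3$, a law tolerating $k$ outliers exists if and only if $N\ge2k+m+1$.
2. For $d=2$, such a law exists if $N\ge\max\{2k+m+1,\,3k+1\}$, and only if $N\ge\max\{2k+m+1,\,3k+3-2m\}$.

In particular, if $N\ge2$ and no two landmarks are collinear with home, the largest tolerable $k$ is $\lfloor(N-2)/2\rfloor$ for $d\ge3$ and $\lfloor(N-1)/3\rfloor$ for $d=2$.

As an example, take six landmarks coplanar with home, with $m=1$. A robot confined to their plane can tolerate only one outlier. A robot that may leave the plane can tolerate two.

## V. CONTROL OF A UNICYCLE

Let $d=2$, $q=(\cos\theta,\sin\theta)^\top$ and $q_\perp=(-\sin\theta,\cos\theta)^\top$. We consider the model $\dot x=\nu q$, $\dot\theta=\omega$, with arbitrary positive input limits $\nu_{\max}$ and $\omega_{\max}$. We use the familiar device of steering a point ahead of the axle (see, e.g., [19]), and let the offset $\ell$ shrink:
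$$\nu=\omega_{\max}\,\ell(t)\,q^\top U(y),\qquad\omega=\omega_{\max}\,q_\perp^\top U(y),\qquad\ell(t)=\frac{\nu_{\max}}{\omega_{\max}\sqrt{1+t}}. \tag{7}$$
Here $U$ is the law (3), and the bearings are measured at $x$. Solutions are defined by replacing $U(y)$ with a measurable $u(t)\in F(x(t))$. The input limits are respected because $\|u\|\le1$.

**Theorem V.1.** Under Assumption III.1, in every scene and from every initial pose, every solution of the unicycle with inputs (7) satisfies $\|x(t)-x_g\|\le(1+4/\sigma)\ell(t)$ for all large $t$. In particular, $x(t)\to x_g$.

*Proof.* Let $z=x+\ell q$ and $\zeta=\|x_g-z\|$. Then $\dot z=\omega_{\max}\ell u+\dot\ell q$. Suppose that $\Lambda=\zeta-4\ell/\sigma$ is positive. Since $\sigma\le1$, we have $\|e\|\ge\zeta-\ell>0$. From (5) with $w=0$,
$$u^\top(x_g-z)\ge\sigma\|e\|-\ell\ge\sigma\zeta-2\ell\ge\sigma\zeta/2.$$
Hence, at almost every time at which $\Lambda>0$,
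$$\dot\Lambda\le-\omega_{\max}\sigma\ell/2+(1+4/\sigma)|\dot\ell|.$$
Since $\dot\ell/\ell\to0$, the right side is at most $-\omega_{\max}\sigma\ell/4$ for large $t$. Since $\int_0^\infty\ell\,\mathrm dt=\infty$, the function $\Lambda$ eventually becomes and remains non-positive. The claim follows from $\|e\|\le\zeta+\ell$. ∎

Unlike the unicycle result of [1], this places no condition on the distance between the trajectory and the landmarks. The price is a time-varying gain and a slow guaranteed rate.

## VI. CONTROL WITHOUT A COMPASS

We return to the holonomic robot, and let its frame differ from the home frame by an unknown, arbitrarily varying rotation $R$. It measures $R^\top y=(R^\top y_1,\dots,R^\top y_N)$ and moves in its own frame, so (2) becomes
$$\dot x\in\operatorname{conv}\bigcup_{R\in SO(d),\ y\in Y(x)}R\,K(R^\top y). \tag{8}$$
We measure how well the landmarks surround home by
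$$\tau=\min_{v\ne0}\#\{i:v^\top g_i>0\},$$
and assume $\tau\ge(d+1)k+1$.

Let $J$ be any set of $N-(d+1)k$ indices. Every open half-space $\{g:v^\top g>0\}$ contains some $g_i$ with $i\in J$. These vectors therefore span $\mathbb R^d$, and Stiemke's theorem of the alternative gives weights $\lambda_{Ji}>0$ with
$$\sum_{i\in J}\lambda_{Ji}=1,\qquad\sum_{i\in J}\lambda_{Ji}g_i=0.$$
Let $\kappa>0$ be the smallest eigenvalue among all the matrices $\sum_{i\in J}\lambda_{Ji}P_i$.

The vector $u_J(y)=\sum_{i\in J}\lambda_{Ji}y_i$ is the law of [5], with weights that make home the Fermat–Weber point. We do not know which sets $J$ are free of outliers. Following the idea of [13], [14], we choose
$$U(y)\in\bigcap_{|S|=N-k}C_S(y),\qquad C_S(y)=\operatorname{conv}\{u_J(y):J\subseteq S\}. \tag{9}$$
Any $d+1$ of the sets $S$ contain a common $J$, so the intersection is non-empty by Helly's theorem.

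**Theorem VI.1.** If $\tau\ge(d+1)k+1$, then in every scene every solution of (8) with the law (9) satisfies
$$\|e(t)\|\le\|e(0)\|\exp\Bigl(-\frac{\kappa t}{2(r_{\max}+\|e(0)\|)}\Bigr).$$
If $d=2$, $m=1$ and $\tau\le2k$, no law makes all the solutions of (8) converge to home in every scene.

*Proof.* Let $y\in Y(x)$, and let $S$ be a set of $N-k$ inliers. The maps $u_J$ are continuous and commute with rotations, so $RK(R^\top y)\subseteq C_S(y)$.

For $J\subseteq S$ we estimate as in [6]. With $c_i=g_i^\top\beta_i$, equation (1) gives
$$(\beta_i-g_i)^\top e=(d_i+r_i)(1-c_i),$$
$$\|P_ie\|^2=d_i^2(1-c_i^2)\le2(r_{\max}+\|e\|)(d_i+r_i)(1-c_i).$$
Therefore
$$u_J(y)^\top e=\sum_{i\in J}\lambda_{Ji}(\beta_i-g_i)^\top e\ge\frac{\kappa\|e\|^2}{2(r_{\max}+\|e\|)}.$$
By convexity, the same bound holds for $\dot x^\top e=-\frac12\frac{\mathrm d}{\mathrm dt}\|e\|^2$. Thus $\|e\|$ is non-increasing, and the first claim follows by integration. The second claim is proved in Appendix D. ∎

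For $d=2$, $m=1$ and $k=0$, the two claims match. A compass-free law that works for all ranges then exists exactly when home is in the interior of the convex hull of the landmarks.

## VII. SENSITIVITY ANALYSIS

The tolerance $\eta$ makes the law (3) robust to small errors in the inliers. Let $\tilde g_i$ be the true home bearings, and let $g_i$ be the stored ones, from which the law is built. In (2), we now take $Y(x)$ to consist of the measurements for which at least $N-k$ indices satisfy both $\|y_i-\beta_i\|\le\varepsilon$ and $\|g_i-\tilde g_i\|\le\varepsilon$.

**Proposition VII.1.** Let the stored bearings satisfy Assumption III.1, and let $\varepsilon\le\eta/2$. Then every solution with the law (3) satisfies $\|e(t)\|\le12\,\varepsilon\,r_{\max}/\eta$ for all $t\ge V(x(0))/\sigma$.

*Proof.* We now have $e=d_i\beta_i-r_i\tilde g_i$. Comparing with $d_iy_i-r_ig_i\in H_i$, we obtain for the inliers
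$$\operatorname{dist}(h,H_i)\le\varepsilon(1+2r_{\max}/\|e\|).$$
If $V>6\varepsilon r_{\max}/\eta$, then $\|e\|>4\varepsilon r_{\max}/\eta$ by (4), and this distance is strictly less than $\eta$. The same holds for nearby measurements, so (5) applies and $\dot V\le-\sigma$. Thus the solution enters the set $\{V\le6\varepsilon r_{\max}/\eta\}$ by the stated time and stays there. The claim follows from (4). ∎

## VIII. CONCLUSIONS

Global convergence of bearing-only homing with a compass does not require all the bearings to be correct. For generic landmarks, a memoryless voting law tolerates just under one half of them being wrong in space, and just under one third in the plane. No memoryless range-free law tolerates more. We also gave versions for a unicycle and, when home is well surrounded, for a robot without a compass.

Three questions remain open. In the plane with $m\ge2$, our necessary and sufficient conditions differ by up to $2(m-1)$ landmarks. Without a compass, we have not settled the planar range $2k<\tau\le3k$, and we have no matching necessary condition for $d\ge3$. Finally, Proposition IV.3 does not apply to controllers with memory, and it would be useful to know how much memory is needed to go beyond one third.

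## APPENDIX

### A. Proof of Lemma III.3

***Part 1.*** Two distinct candidates $v,v'$ lie in at least $N-2k>m$ common half-planes. Among these are $H_i$ and $H_j$ with $g_i,g_j$ not parallel. If $v'=-v$, then $v$ lies on the boundary lines of both, so it is parallel to $g_i$ and to $g_j$. This is impossible, so $v,v'$ are independent. Their span then equals the span of $H_i$ and the span of $H_j$. Hence it is the span of $g_i$ and $g_j$.

***Part 2.*** Suppose that no $H_i$ contains more than two out of $n$ given candidates. Counting their votes gives
$$n(N-k)\le2N. \tag{10}$$
For $n=4$ this says $N\le2k$, which is excluded.

Let $0\in\operatorname{conv}E$. Choose a relation $\sum_{j=1}^n\mu_jv_j=0$ with $v_j\in E$, all $\mu_j>0$, and $n$ minimal. By part 1, $n\ge3$. Every proper subset of $\{v_j\}$ is linearly independent, since otherwise we could subtract a multiple of its dependence and obtain a shorter positive relation. If $n\ge4$, any three of $v_1,\dots,v_4$ are therefore independent and cannot share a half-plane. This gives the excluded case of (10), so $n=3$.

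No $H_i$ contains all of $v_1,v_2,v_3$. Otherwise $s_i^\top v_j\ge0$ and $\sum_j\mu_js_i^\top v_j=0$ would force all three to be parallel to $g_i$. Now (10) with $n=3$ gives $N\le3k$.

The three vectors span a bearing plane. If a candidate $v_4$ were outside it, then $v_4$ would be independent of any two of them. No $H_i$ would contain three of $v_1,\dots,v_4$, which is again the excluded case.

***Part 3.*** By part 1, $E$ spans a space of dimension at least three. Any $v\in E$ can thus be completed to an independent triple $v,v',v''$ in $E$. The pairs $v,v'$ and $v,v''$ span distinct bearing planes, so $v\in\mathcal D$. ∎

### B. Proof of Proposition III.4

Let $Z_\eta=\bigcup_{s\in\mathcal S}\operatorname{conv}E_\eta(s)$.

***Step 1) Compactness.*** Suppose that $\eta_n\to0$, $z_n\in Z_{\eta_n}$ and $z_n\to z$. By Carathéodory's theorem, $z_n$ is a convex combination of $d+1$ elements of some $E_{\eta_n}(s^n)$. Pass to a subsequence along which $s^n$, the elements and the coefficients converge, and each element keeps the same $N-k$ voters. The distance from $v$ to $H_i$ equals $\|P_iv-\max\{s_i^\top v,0\}s_i\|$, which is continuous in $(v,s_i)$. Hence $z\in Z_0$.

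In particular, $Z_0$ is compact. If $-w\notin Z_0$, then $\sigma_0=\operatorname{dist}(-w,Z_0)$ is positive. Since all the sets $Z_\eta$ lie in the unit ball, it also follows that for every $\sigma\in(0,\sigma_0)$ there is $\eta>0$ with $\operatorname{dist}(-w,Z_\eta)\ge\sigma$. It remains to choose $w$.

***Step 2) The case $d\ge3$.*** Consider the finitely many non-empty subsets of $\mathcal D$ whose convex hulls miss the origin. Choose $\delta\in(0,\frac12]$ smaller than the distance of each of these hulls from the origin. Finitely many planes do not cover a ball, so there is $w$ with $\|w\|\le\delta$ that lies in no bearing plane.

Let $E=E_0(s)$. If $E$ has at most one element, then $-w\notin\operatorname{conv}E$ because $\|w\|<1$. If $E$ lies in a bearing plane, the same holds because $w$ is not in that plane. In the remaining case, Lemma III.3 gives $E\subseteq\mathcal D$ and $0\notin\operatorname{conv}E$, so the same holds by the choice of $\delta$. Thus $-w\notin Z_0$.

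***Step 3) The case $d=2$.*** Let $E=E_0(s)$ be non-empty. Since $N>3k$, Lemma III.3 gives $0\notin\operatorname{conv}E$. So the compact set $E$ lies in an arc of length $\vartheta<\pi$ with endpoints in $E$, and $\operatorname{conv}E$ is at distance $\cos(\vartheta/2)$ from the origin. If $\vartheta=0$, this distance is one.

If $\vartheta>0$, the two endpoints share at least $N-2k$ half-planes. The boundary lines $\mathbb Rg_i$ of these half-planes miss the interior of the arc. They therefore lie in a closed sector of aperture $\pi-\vartheta$ and its opposite. Thus $\pi-\vartheta\ge\alpha$, and $\cos(\vartheta/2)\ge\sin(\alpha/2)$. With $w=0$ we obtain $\sigma_0\ge\sin(\alpha/2)$. ∎

### C. Proof of Lemma IV.2

***Step 1) Three groups.*** Start from a unit vector $v_0$ that is on none of the lines $\mathbb Rg_i$, and sweep half a turn counterclockwise. Add the indices of the lines encountered to a set $A$, one whole line at a time, as long as $|A|\le k$. Fill a set $B$ in the same way, and let $C$ contain the rest. If $C$ is not empty, then $|A|,|B|\ge k-m+1$, so
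$$|C|\le N-2(k-m+1)\le k.$$

Choose $v_1,\dots,v_5$ so that $v_0,\dots,v_5$ are in counterclockwise order, lie on none of the lines, and satisfy $v_{j+3}=-v_j$ (indices modulo 6). We can do this so that the closed arcs $I_j$ from $v_j$ to $v_{j+1}$ meet exactly the lines of $A,B,C,A,B,C$, in this order. We write vectors in $\mathbb R^N$ as three blocks, indexed by $A,B,C$. Empty blocks are allowed.

***Step 2) Moving one block at a time.*** By compactness, there is $\mu>0$ such that $|\gamma_0(e)_i|\ge\mu$ whenever $e$ lies on an arc $I_j$ that does not meet $\mathbb Rg_i$. Let $\gamma$ be obtained by clipping each coordinate of $\gamma_0$ to $[-\mu,\mu]$. Convex combinations of $\gamma_0(e)$ and $\gamma(e)$ satisfy (6) at all $N$ indices. Hence the two loops are homotopic in $\mathcal R$. Since each block has at most $k$ entries, we also have:

> (∗) Any vector that differs from some $\gamma(e)$ in only one block belongs to $\mathcal R$.

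Along each arc, two blocks of $\gamma$ are constant and the third moves to its negative. Writing $\gamma(v_0)=(-a,-b,-c)$, the points $t_j=\gamma(v_j)$ are
$$t_1=(a,-b,-c),\quad t_2=(a,b,-c),\quad t_3=(a,b,c),\quad t_4=(-a,b,c),\quad t_5=(-a,-b,c).$$

***Step 3) Contraction.*** Let $o=(a,-b,c)$. We deform the part of $\gamma$ from $t_1$ to $t_3$ into the broken line $t_1\,o\,t_3$, keeping its endpoints fixed. Let $b(\rho)$, $\rho\in[0,1]$, be the path of the second block along $I_1$.

1. The part from $t_2$ to $t_3$ lies in the affine space $\{(a,b,\cdot)\}$, which is contained in $\mathcal R$ by (∗). We straighten it into a segment.
2. The map $(\rho,\lambda)\mapsto(a,b(\rho),\lambda c)$ sends $[0,1]\times[-1,1]$ into $\mathcal R$, again by (∗). Our path runs along two sides of this rectangle, and we push it to the other two. It becomes the segment from $t_1$ to $o$, followed by the path $(a,b(\rho),c)$.
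3. This last path lies in the affine space $\{(a,\cdot,c)\}$, whose points differ from $t_3$ in only one block. We straighten it as well.

These moves exchange the order in which two blocks change sign, so they also apply to the parts from $t_3$ to $t_5$ and from $t_5$ to $t_1$. The new corners are $t_3$ with its second block negated, and $t_5$ with its first block negated. Both equal $o$.

Hence $\gamma$ is homotopic in $\mathcal R$ to the broken line $t_1\,o\,t_3\,o\,t_5\,o\,t_1$. This loop runs back and forth along three segments, and contracts along them to $o$. ∎

### D. Proof of the second claim of Theorem VI.1

Since $\tau\le2k$, some closed half-plane bounded by a line through the origin contains all but at most $2k$ home bearings. Since $m=1$, at most one of them is on that line. After a small rotation, we obtain a unit vector $v$ and a set $L$ of at least $N-2k$ indices with $v^\top g_i>0$. Split the other indices into sets $O_1,O_2$ of size at most $k$.

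For $i\in L$, place a point at $x_g+2(v^\top g_i)g_i$. These points lie, together with $x_g$, on the unit circle centered at $x_g+v$. Move along this circle from $x_g$ to a point $x_g'\ne x_g$ without reaching any of them. By the inscribed angle theorem, their bearings from $x_g'$ are $Qg_i$ for a single rotation $Q$. Place the remaining points at $x_g+g_i$ for $i\in O_1$, and at $x_g'+Qg_i$ for $i\in O_2$.

Consider a trajectory driven by the bearings of these points, with $R=I$. It solves (8) in a scene with home $x_g$ and outliers $O_2$. Its image under $Q^\top$ solves (8), with $R=Q^\top$, in a scene with home $Q^\top x_g'$ and outliers $O_1$. Convergence in both scenes would force $x_g=x_g'$. ∎
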